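\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Cr}{Cr}
\DeclareMathOperator{\Val}{Val}
\DeclareMathOperator{\bal}{bal}
\newcommand{\R}{\mathbb R}
\title{Radially Controlled Block Proximal Linearized Method\\ for Noncoercive Semialgebraic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multiblock nonconvex and nonsmooth problems whose objective is semialgebraic and bounded below, but may be noncoercive and may have no minimizer. Yang's controlled block proximal linearized method converges once a control with compact sublevel sets has been designed for the model, and it reaches full criticality under an additional orthogonality condition. We remove both requirements. The Radially Controlled Block Proximal Linearized (RCBPL) method uses the same control for every problem: half the squared distance to a slowly expanding ball. For almost every center of the ball, every feasible starting point and arbitrary admissible block step sizes, the objective values converge, the full stationarity residual tends to zero, and every bounded continuous semialgebraic function of the iterates converges. The iterates either have finite length and converge to a full critical point, with last-iterate objective error $o(1/k)$, or follow one of finitely many semialgebraic curves to infinity. An adaptive variant has polynomial last-iterate rates whether or not the iterates are bounded. For real canonical polyadic (CP) decomposition, the reconstruction converges for every data tensor, even when components diverge. For graph-regularized sparse nonnegative CP decomposition, the rebalanced factors converge while the full original residual vanishes. Examples show that unbounded iterates cannot be excluded and that neither the control nor the genericity of its center can be dropped.
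\end{abstract}

\noindent\textbf{Key words.} nonconvex and nonsmooth optimization, block proximal linearization, noncoercive objective, tangency variety, tensor decomposition

\smallskip
\noindent\textbf{MSC codes.} 90C26, 90C30, 14P10, 15A69

\section{Introduction}
We are concerned with the block-structured problem
\begin{equation}
\min_{x=(x_1,\ldots,x_N)\in\R^d}\ J(x)=H(x)+\sum_{i=1}^N F_i(x_i),
\label{eq:problem}
\end{equation}
where $H$ is smooth and each $F_i$ is proper and lower semicontinuous. The sublevel sets of $J$ may be unbounded, and its infimum need not be attained. Nonnegative matrix factorization (NMF), CP and Tucker decompositions, and their sparse or graph-regularized versions all have this form.

The standard explicit scheme for Eq.~\eqref{eq:problem} is proximal alternating linearized minimization (PALM) \cite{BST}. Its analysis, like that of related descent methods \cite{AB,ABS,XY}, derives finite length from the Kurdyka--\L{}ojasiewicz (KL) inequality and takes boundedness of the iterates as a hypothesis. Josz \cite{Josz} and Josz, Lai and Li \cite{JLL} replace this hypothesis by boundedness of the continuous trajectories, for gradient-type methods with sufficiently small steps.

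Yang \cite{Yang} takes another route. The controlled block proximal linearized (CBPL) method applies the block updates to $J+C$, where $C$ is a fixed control potential. The main theorem of \cite{Yang} assumes that $J+C$ is a KL function with compact sublevel sets and that $\nabla C$ is compatible with the geometry of the model. It gives finite length and convergence to an \emph{effective} critical point, at which a subgradient of $J$ annihilates a prescribed family of directions. Full criticality $0\in\partial J(x^*)$ is obtained when $\nabla C$ is also orthogonal to $\partial J$. Suitable controls are constructed there for nonnegative CP and Tucker models.

However, a control with these properties need not exist. A real tensor may have no best approximation of a given rank \cite{dSL}, in which case every minimizing sequence has diverging components \cite{KDS}. Proposition~\ref{prop:nocontrol} below shows that the compactness and orthogonality conditions can then be incompatible. For graph-regularized models, \cite{Yang} proves that every full critical point has a collapsed graph factor. In both situations one would like to let the factors diverge and still prove that the reconstruction converges. Results that are conditional on limit points, such as \cite{LKN}, do not address this question.

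For continuous gradient trajectories of definable potentials, recent work establishes finite spherical length at infinity \cite{DJK} and non-oscillation \cite{NO}. Such statements do not carry over to block methods. With bounded block-dependent step sizes, PALM can fail to converge in direction for a rational function of two variables (Example~\ref{ex:oscillation}).

We therefore replace the fixed control by a moving one. The Radially Controlled Block Proximal Linearized (RCBPL) method penalizes the distance to a ball and treats the radius as one more block, with a small step size. If the radius stays bounded, the control switches off in the limit. If it does not, the iterates lock onto a single curve along which a level set of $J$ is tangent to the expanding sphere.

Several ingredients have precedents. Tangency curves are used in \cite{Pham,LLP} to characterize coercivity and attainment. A generic center is a known device for making such sets one-dimensional \cite{CMY,DT}. Slowly varying regularization is known to track a central path in convex problems \cite{AC}, and norm bounds have been used against CP degeneracy \cite{PTC}. The new step here is a tracking theorem for nonconvex and nonsmooth block iterations. It requires no stability or second-order condition on the curve and no regularity of the step sizes as functions of $k$.

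\subsection{Contributions}
Our results are the following.

(1) For every semialgebraic instance of Eq.~\eqref{eq:problem} that is bounded below, and for almost every center, $J(x^k)$ converges, $(1+\|x^k\|)\dist(0,\partial J(x^k))\to0$, and every bounded continuous semialgebraic function of $x^k$ converges (Theorem~\ref{thm:main}). No compactness, symmetry or orthogonality is assumed. The semialgebraic case of the finite-length theorem of \cite{Yang}, which includes all models treated there, is a special case (Remark~\ref{rem:yang}).

(2) Bounded runs converge to a full critical point with last-iterate objective error $O(k^{-1/(1-2\theta)})$, where a multiple of $t^\theta$, $\theta<1/2$, desingularizes $J$ at the limit. This error is always $o(1/k)$. Under orthogonality, \cite{Yang} obtains $O(k^{-2\theta/(1-2\theta)})$ with the exponent of $J+C$, and $o(1/k)$ for the best iterate when $C$ is also homogeneous.

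(3) An adaptive radius rule, which uses no constants of the problem, gives polynomial last-iterate rates for the objective, the full residual and one prescribed function of the iterates. These rates also hold for unbounded runs.

(4) For real CP decomposition, the reconstruction converges for every data tensor and every rank. To our knowledge this is the first such guarantee for a block proximal method that covers diverging components. For the ordinary models of \cite{Yang}, every run is bounded. For its graph-regularized CP and NMF models, the rebalanced factors converge, and an explicit initial condition prevents their collapse.

\section{Notation and preliminaries}
Norms are Euclidean or Frobenius, and $[t]_+=\max\{t,0\}$. We write $\widehat\partial$ and $\partial$ for the Fr\'echet and limiting subdifferentials and $\delta_E$ for the indicator of $E$, and we set $\inf\varnothing=+\infty$. The letter $c$ without indices denotes a positive integer exponent that may be enlarged finitely many times.

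\subsection{Semialgebraic sets and functions}
Sets defined from semialgebraic data by first-order formulas are semialgebraic. This covers closures, infima and graphs of subdifferentials, and we use it without comment. The following facts are also standard \cite{BCR,vdD}.

\begin{proposition}\label{prop:sa}
(i) A semialgebraic function $g(R)$ is $C^1$ for large $R$, and either it vanishes for large $R$ or $g(R)\sim\kappa R^\nu$ with $\kappa\ne0$ and $\nu\in\mathbb Q$. Hence a positive $g$ satisfies $R^{-c}\le g(R)\le R^c$ for large $R$. A bounded $g$ satisfies $g'(R)\to0$ and $g(R)=g_\infty+O(R^{-\varepsilon})$ for some $\varepsilon>0$.

(ii) If a semialgebraic family of sets $S(R)\subset\R^n$ is finite for all large $R$, then for large $R$ it consists of the pairwise distinct values of finitely many $C^1$ semialgebraic maps of $R$.

(iii) Closure and injective semialgebraic maps preserve dimension. For a semialgebraic map on a set $S$, the points with infinite fiber form a semialgebraic set of dimension at most $\dim S-1$.

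(iv) The graph of a real-valued semialgebraic function lies in the zero set of a nonzero polynomial.
\end{proposition}

\subsection{Preliminaries for nonconvex analysis}
In this subsection $g:\R^d\to(-\infty,+\infty]$ is proper, lower semicontinuous and semialgebraic.

\begin{proposition}\label{prop:kl}
(i) The graph of $\partial g$ has dimension at most $d$ \cite{DL}.

(ii) For every bounded set $B$ and every $\ell\in\R$, there are $\theta\in(0,\frac12]$ and $s_0>0$ such that
\[
\dist(0,\partial g(x))\ge(g(x)-\ell)^{1-\theta}\qquad\text{whenever }x\in B,\quad 0<g(x)-\ell<s_0 .
\]
\end{proposition}
Part (ii) is \cite[Theorem 14]{BDLS}. The desingularizing function there is semialgebraic, hence asymptotic to a power, and decreasing $\theta$ absorbs the constant.

Since $g$ may be discontinuous on its domain, we record limits of function values together with limits of points.

\begin{definition}
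Let $\Gamma(g)$ be the closure of $\{(x,g(x),p):p\in\partial g(x)\}$, and put
\[
\Cr(g)=\{(x,s):(x,s,0)\in\Gamma(g)\},\qquad
\Val(g)=\{s:(x,s)\in\Cr(g)\text{ for some }x\}.
\]
\end{definition}

\begin{lemma}\label{lem:sard}
We have $\dim\Gamma(g)\le d$, and $\Val(g)$ is finite.
\end{lemma}
\begin{proof}
The first claim follows from Propositions~\ref{prop:kl}(i) and \ref{prop:sa}(iii). For an open ball $B$, the semialgebraic set $\{s:(x,s)\in\Cr(g),\ x\in B\}$ misses an interval $(\ell,\ell+s_0)$ to the right of every $\ell$, by Proposition~\ref{prop:kl}(ii). It contains no interval, so it is finite. Thus $\Val(g)$ is countable and semialgebraic, hence finite.
\end{proof}

The next lemma is the usual KL summation argument \cite{AB,BST}, with the constants made explicit.

\begin{lemma}\label{lem:length}
Let $\rho,\Lambda>0$ and $\theta\in(0,\frac12]$, and let $r_k,D_k\ge0$ satisfy $r_k-r_{k+1}\ge\rho D_k^2$ for all $k$. If $r_k^{1-\theta}\le\Lambda D_{k-1}$ for $m\le k\le n$, where $m\geq1$, then
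\begin{equation}
\sum_{k=m}^nD_k\le D_{m-1}+\frac{\Lambda}{\rho\theta}\,r_m^\theta .
\label{eq:length}
\end{equation}
If that hypothesis holds for all large $k$, then $r_k=O(k^{-1/(1-2\theta)})$ for $\theta<\frac12$, and $r_k$ decays geometrically for $\theta=\frac12$.
\end{lemma}
\begin{proof}
If $r_k>0$, concavity gives $r_k^\theta-r_{k+1}^\theta\ge\theta\rho D_k^2/(\Lambda D_{k-1})$. The arithmetic--geometric mean inequality then gives
\[
2D_k\le D_{k-1}+\frac{\Lambda}{\rho\theta}(r_k^\theta-r_{k+1}^\theta).
\]
This also holds if $r_k=0$, since then $D_k=0$. Summation proves Eq.~\eqref{eq:length}.

For the rates, $r_{k-1}-r_k\ge\kappa r_k^{2-2\theta}$ with $\kappa=\rho/\Lambda^2$. This settles $\theta=\frac12$. Otherwise put $\lambda=1-2\theta$ and assume, as we may, that all $r_k$ are positive. The increment $r_k^{-\lambda}-r_{k-1}^{-\lambda}$ is at least $(2^\lambda-1)r_0^{-\lambda}$ if $r_k\le r_{k-1}/2$, and at least $\lambda\kappa2^{-1-\lambda}$ otherwise. Hence $r_k^{-\lambda}$ grows at least linearly.
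\end{proof}

\section{Problem formulation and the RCBPL method}
\subsection{Original problem and controlled block update}
The only hypothesis on Eq.~\eqref{eq:problem} is the following.

\begin{assumption}\label{ass}
The functions $H,F_1,\ldots,F_N$ take values in $(-\infty,+\infty]$ and are lower semicontinuous and semialgebraic. The set $U=\dom H$ is open, and $H$ has a locally Lipschitz gradient on $U$. The objective $J$ is proper and bounded below.
\end{assumption}

We allow $U\ne\R^d$ so that $H$ can contain the barrier-type controls of \cite{Yang}. Fix a center $\omega\in\R^d$. For $R\ge2$, define
\[
u_R(x)=[\|x-\omega\|-R]_+,\qquad C_R(x)=\tfrac12u_R(x)^2,\qquad \Phi_R=J+C_R .
\]
The gradient $\nabla C_R(x)$ is zero on the ball $\|x-\omega\|\le R$ and equals $u_R(x)(x-\omega)/\|x-\omega\|$ outside it. It is $1$-Lipschitz in $x$ and in $R$. Each $\Phi_R$ has compact sublevel sets. Since $\partial\Phi_R=\partial J+\nabla C_R$,
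\begin{equation}
(x,s)\in\Cr(\Phi_R)\iff\bigl(x,\ s-C_R(x),\ -\nabla C_R(x)\bigr)\in\Gamma(J).
\label{eq:cr}
\end{equation}

At iteration $k$, let $h_i(y)=(H+C_{R_k})(x_1^{k+1},\ldots,x_{i-1}^{k+1},y,x_{i+1}^k,\ldots,x_N^k)$. The block update is
\begin{equation}
x_i^{k+1}\in\argmin_y\Big\{F_i(y)+\langle\nabla h_i(x_i^k),y-x_i^k\rangle+\frac{c_i^k}{2}\|y-x_i^k\|^2\Big\}.
\label{eq:block}
\end{equation}
Write $\Delta_i^k=x_i^{k+1}-x_i^k$. The coefficients $c_i^k>0$ and the minimizers may be chosen arbitrarily, subject to two conditions.
\begin{itemize}
\item[(S1)] For a fixed $\delta>0$,
$h_i(x_i^{k+1})\le h_i(x_i^k)+\langle\nabla h_i(x_i^k),\Delta_i^k\rangle+\frac{c_i^k-\delta}{2}\|\Delta_i^k\|^2$.
\item[(S2)] For some fixed exponent $c$, $c_i^k\le R_k^{c}$.
\end{itemize}
Condition (S1) is the descent test of \cite{Yang}, and it keeps the iterates in $U$. The exponent in (S2) need not be known. After each sweep, the radius takes a gradient step on $C_R$:
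\begin{equation}
R_{k+1}=R_k+R_k^{-b_k}\,u_{R_k}(x^{k+1}),\qquad b_k\ge0 .
\label{eq:radius}
\end{equation}

We use the computable quantities
\begin{equation}
\begin{aligned}
\phi_k&=\Phi_{R_k}(x^k),&
p_i^{k+1}&=\nabla_iH(x^{k+1})-\nabla h_i(x_i^k)-c_i^k\Delta_i^k,\\
u_k&=u_{R_k}(x^k),&
q^{k+1}&=p^{k+1}+\nabla C_{R_{k+1}}(x^{k+1}).
\end{aligned}
\label{eq:cert}
\end{equation}

\begin{definition}
Let $K=\{x:J(x)\le\phi_0\}$. An \emph{observable} is a bounded continuous semialgebraic map $\Psi:K\to\R^n$.
\end{definition}
Examples are $x/(1+\|x\|)$ and the reconstruction in a least-squares factorization model.

\subsection{The algorithm and parameter selection}
We consider two rules for $b_k$. The first handles all observables at once. The second monitors one observable and yields polynomial rates.
\begin{itemize}
\item[(G1)] Set $b_k=\chi(R_k)$, where $\chi:[2,\infty)\to[0,\infty)$ is any nondecreasing unbounded function.
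\item[(G2)] Fix an observable $\Psi$. Put $k_0=0$, and let $k_{n+1}$ be the first index with $R_k\ge2R_{k_n}$. In epoch $n$, that is, for $k_n\le k<k_{n+1}$, use a constant value $b_k=b$, initially $b=1$. The epoch \emph{passes} if, for all $k_n<k\le k_{n+1}$,
\begin{equation}
\|q^k\|<\frac{u_k}{R_k},\qquad
\|\Psi(x^k)-\Psi(x^{k_n})\|+(\phi_{k_n}-\phi_k)+R_ku_k\le R_{k_n}^{-1/b}.
\label{eq:test}
\end{equation}
If a completed epoch does not pass, increase $b$ by one for the next epoch. No iteration is repeated.
\end{itemize}

\begin{algorithm}[ht]
\caption{Radially Controlled Block Proximal Linearized method (RCBPL)}\label{alg}
\begin{algorithmic}[1]
\Require $x^0\in\dom J$, $\omega\in\R^d$, $R_0\ge2$, and rule (G1) or (G2).
\For{$k=0,1,2,\ldots$}
\State For $i=1,\ldots,N$, compute $x_i^{k+1}$ by Eq.~\eqref{eq:block}, subject to (S1)--(S2).
\State Compute $R_{k+1}$ by Eq.~\eqref{eq:radius}.
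\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}
Throughout this section Assumption~\ref{ass} holds, and
$D_k=\|(x^{k+1},R_{k+1})-(x^k,R_k)\|$. The main theorem collects the conclusions, and the subsections prove its parts in order.

\begin{theorem}[Convergence framework for RCBPL]\label{thm:main}
There is a semialgebraic set $\Sigma\subset\R^d$ of dimension at most $d-1$, depending only on $J$, such that every run of Algorithm~\ref{alg} with $\omega\notin\Sigma$ has the following properties.

(i) The values $\phi_k$ decrease to a finite limit $\ell$, and $p^k\in\widehat\partial J(x^k)$ for $k\ge1$.

(ii) If the radii are bounded, then $\sum_k\|x^{k+1}-x^k\|<\infty$, $\sum_k\|p^k\|<\infty$, and $x^k\to x^*$ with $0\in\partial J(x^*)$ and $J(x^*)=\ell$.

(iii) If the radii are unbounded, then $\|x^k\|\to\infty$ and, for large $k$,
\begin{equation}
p^k=-\tau_k\bigl(x^k+O(1)\bigr),\qquad\tau_k>0 .
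\label{eq:tangent}
\end{equation}
Under (G1), moreover, $\|x^k-\gamma(R_k)\|=O(R_k^{-e})$ for every $e$, where $\gamma$ is one of finitely many semialgebraic curves determined by $J$ and $\omega$.

(iv) In both cases,
\[
J(x^k)\to\ell,\qquad(1+\|x^k\|)\,\|p^k\|\to0 .
\]
The sequence $\Psi(x^k)$ has a limit $\Psi^*$ for every observable under (G1), and for the monitored observable under (G2). Under (G1), $\ell$ belongs to a finite set determined by $J$ and $\omega$.

(v) In case (ii), $|J(x^k)-\ell|$ is summable and is $o(1/k)$. Under (G2), in both cases, there is $\beta>0$ such that
\begin{equation}
|J(x^k)-\ell|+(1+\|x^k\|)\,\|p^k\|+\|\Psi(x^k)-\Psi^*\|=O(k^{-\beta}).
\label{eq:polyrate}
\end{equation}
\end{theorem}

A center drawn from any density avoids $\Sigma$ with probability one. The same center then serves for all starting points and all admissible step sizes.

\begin{remark}\label{rem:yang}
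Let $C$ be a semialgebraic control satisfying the design conditions (C1)--(C4) of \cite{Yang}, and apply Theorem~\ref{thm:main} with $H+C$ in place of $H$. Compactness of the sublevel sets excludes (iii). Part (ii) gives finite length and $-\nabla C(x^*)\in\partial J(x^*)$, which is effective criticality by (C4). If the initial ball contains the initial sublevel set of $J+C$, the radial control vanishes at all iterates and Algorithm~\ref{alg} is exactly CBPL.
\end{remark}

\subsection{Sufficient decrease and subgradient estimates}
We begin with Theorem~\ref{thm:main}(i). Put
\[
\rho=\tfrac12\min\{\delta,1\},\qquad \bar u=\sqrt{2(\phi_0-\inf J)},\qquad
K(R)=\{x\in K:\|x-\omega\|\le R+\bar u\}.
\]
Each $K(R)$ is a compact subset of $U$.

\begin{theorem}[Sufficient decrease and subgradient bound]\label{thm:descent}
Under (S1), all intermediate iterates of sweep $k$ lie in $K(R_k)$, $R_{k+1}-R_k\le\bar uR_k^{-b_k}$, and
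\begin{equation}
\phi_k-\phi_{k+1}\ge\rho D_k^2,\qquad
\phi_k-\phi_{k+1}\ge\tfrac12u_{k+1}(R_{k+1}-R_k).
\label{eq:descent}
\end{equation}
If (S2) also holds, then for $k\ge1$ we have $p^k\in\widehat\partial J(x^k)$, $q^k\in\partial\Phi_{R_k}(x^k)$, and
\begin{equation}
\|q^k\|\le R_k^cD_{k-1},\qquad u_k\le R_k^{b_{k-1}}D_{k-1}.
\label{eq:subgrad}
\end{equation}
\end{theorem}
\begin{proof}
(i) Compare the minimizer in Eq.~\eqref{eq:block} with $y=x_i^k$ and add (S1). Each block update lowers $\Phi_{R_k}$ by at least $\frac\delta2\|\Delta_i^k\|^2$. Put $\tilde u=u_{R_k}(x^{k+1})$ and $\eta=R_k^{-b_k}\le1$. Then $R_{k+1}-R_k=\eta\tilde u$ and $u_{k+1}=(1-\eta)\tilde u$. The radius update therefore lowers the control by
\[
\eta\bigl(1-\tfrac\eta2\bigr)\tilde u^2\ge\tfrac12\tilde u\,(R_{k+1}-R_k).
\]
Since $\tilde u$ dominates both $R_{k+1}-R_k$ and $u_{k+1}$, Eq.~\eqref{eq:descent} follows. By induction, $\Phi_{R_k}\le\phi_0$ at all intermediate iterates. Hence they lie in $K(R_k)$ and $\tilde u\le\bar u$. Also $u_{k+1}\le\tilde u\le D_k/\eta$, which gives the second bound in Eq.~\eqref{eq:subgrad}.

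(ii) Optimality in Eq.~\eqref{eq:block} gives $-\nabla h_i(x_i^k)-c_i^k\Delta_i^k\in\widehat\partial F_i(x_i^{k+1})$. This proves both inclusions. Let $L_H(R)$ be the least Lipschitz constant of $\nabla H$ on $K(R)$. It is finite, because a locally Lipschitz map is Lipschitz on compact sets. It is nondecreasing and semialgebraic, so it is bounded by a power of $R$ on $[2,\infty)$. By Eq.~\eqref{eq:cert},
\[
\|q^{k+1}\|\le\Big(\sqrt N\,(L_H(R_k)+1)+\max_ic_i^k\Big)\|x^{k+1}-x^k\|+(R_{k+1}-R_k).
\]
Condition (S2) and an enlargement of $c$ finish the proof.
\end{proof}

From now on, $\ell=\lim_k\phi_k$ and $r_k=\phi_k-\ell$. Equation~\eqref{eq:descent} gives $\sum_kD_k^2<\infty$. The next lemma shows that the usual step-size rules are admissible.

\begin{lemma}[Admissible parameters]\label{lem:steps}
Suppose that every $F_i$ is bounded below. Doubling $c_i^k$, starting from $2\delta$, until (S1) holds is a finite procedure and satisfies (S2). If $U=\R^d$ and $\nabla_iH$ is Lipschitz in block $i$ with a constant $L_i(x)$ of polynomial growth, then $c_i^k=L_i+1+\delta$ is also admissible.
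\end{lemma}
\begin{proof}
The minimizers in Eq.~\eqref{eq:block} exist. Fix $R$. On $K(R)$, the functions $\nabla H$ and $F_i$ are bounded, and so are the gradients $\nabla C_{R'}$, uniformly in $R'\ge2$. A trial step $\Delta$ from a point of $K(R)$ with coefficient $t$ therefore satisfies $\frac t2\|\Delta\|^2\le A\|\Delta\|+A$, with $A$ depending only on $R$. For large $t$, its segment lies in a fixed compact neighborhood of $K(R)$ in $U$, and the descent lemma gives (S1).

Let $t(R)$ be the infimum of the positive thresholds beyond which all such trial steps satisfy (S1). It is finite, nondecreasing and semialgebraic, hence polynomially bounded. The accepted coefficient is at most $\max\{2\delta,2t(R_k)\}$. The last claim follows from the descent lemma and $\|x-\omega\|\le R_k+\bar u$.
\end{proof}

\subsection{Finite length and full criticality for bounded radii}
We turn to Theorem~\ref{thm:main}(ii), which needs no restriction on the center.

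\begin{theorem}[Bounded radii]\label{thm:bounded}
Theorem~\ref{thm:main}(ii) holds for every $\omega\in\R^d$.
\end{theorem}
\begin{proof}
(i) If $R_k$ is bounded, then $b_k$ is bounded under either rule. The coefficients are bounded, and all intermediate iterates lie in a compact subset of $K$. Since $\|p^k\|\le\|q^k\|+u_k$, Eq.~\eqref{eq:subgrad} gives a constant $\Lambda$ with
\begin{equation}
\|p^k\|+u_k\le\Lambda D_{k-1}.
\label{eq:bounded}
\end{equation}
In particular, $J(x^k)=\phi_k-u_k^2/2\to\ell$. Apply Proposition~\ref{prop:kl}(ii) to $J$ at the level $\ell$. Since $t^{1-\theta}$ is subadditive and $2(1-\theta)\ge1$, for large $k$ we obtain
\begin{equation}
r_k^{1-\theta}\le[J(x^k)-\ell]_+^{1-\theta}+u_k^{2(1-\theta)}\le\|p^k\|+u_k\le\Lambda D_{k-1}.
\label{eq:klbounded}
\end{equation}
Lemma~\ref{lem:length} gives $\sum_kD_k<\infty$. Hence $x^k\to x^*\in K$ and $\sum_k\|p^k\|<\infty$.

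(ii) Comparison with $y=x_i^*$ in Eq.~\eqref{eq:block} yields
\[
F_i(x_i^{k+1})\le F_i(x_i^*)+\langle\nabla h_i(x_i^k),x_i^*-x_i^{k+1}\rangle+\tfrac12c_i^k\|x_i^*-x_i^k\|^2 .
\]
Together with lower semicontinuity, this gives $F_i(x_i^k)\to F_i(x_i^*)$. Thus $J(x^k)\to J(x^*)=\ell$, and $p^k\to0$ implies $0\in\partial J(x^*)$.
\end{proof}

\subsection{Objective gaps and critical curves for unbounded radii}
Two facts prepare the proof of Theorem~\ref{thm:main}(iii). The gap $r_k$ cannot decay faster than every power of $R_k$, and the critical points outside the ball form finitely many curves. The first fact rests on a KL inequality that is uniform in $R$.

\begin{lemma}[Uniform KL inequality]\label{lem:uniform}
There are $\theta\in(0,\frac12]$ and $c$ such that, for all large $R$,
\[
\dist(0,\partial\Phi_R(x))\ge(\Phi_R(x)-\ell)^{1-\theta}\qquad\text{whenever }0<\Phi_R(x)-\ell\le R^{-c}.
\]
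\end{lemma}
\begin{proof}
For $R>2$ and $0<s<1$, define the semialgebraic function
\[
\mu(R,s)=\min\bigl\{1,\ \inf\{\|q\|:q\in\partial\Phi_R(x),\ \Phi_R(x)=\ell+s\}\bigr\}.
\]
There is a nonzero polynomial $Q$, of degree $n\ge1$, with $Q(R,s,\mu(R,s))=0$. For all large $R$, the polynomial $Q(R,\cdot,\cdot)$ is nonzero. Fix such an $R$.

Since $\Phi_R$ has bounded sublevel sets, Propositions~\ref{prop:kl}(ii) and \ref{prop:sa}(i) give $\mu(R,s)\sim\kappa s^\nu$ as $s\downarrow0$, with $\kappa>0$ and $0\le\nu<1$. The lowest-order terms in the identity $Q=0$ must cancel. Hence two distinct monomials $s^i\mu^j$ and $s^{i'}\mu^{j'}$ satisfy $i+j\nu=i'+j'\nu$. It follows that $\nu$ is a fraction with denominator at most $n$, so $\nu\le1-1/n$.

Put $\theta=1/(2n)$, which does not depend on $R$. Then $\mu(R,s)\ge s^{1-\theta}$ on some interval $(0,s_0(R))$. The largest such $s_0(R)\le1$ is positive and semialgebraic in $R$, so it exceeds $R^{-c}$ for some $c$ and all large $R$.
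\end{proof}

\begin{theorem}[Lower bound on the gap]\label{thm:gap}
If $R_k\to\infty$, then $r_k\ge R_k^{-c}$ for some $c$ and all large $k$.
\end{theorem}
\begin{proof}
Choose $c$ valid in both Eq.~\eqref{eq:subgrad} and Lemma~\ref{lem:uniform}. Suppose that $m$ is large and $r_m\le(2R_m)^{-c/\theta}$. Let $n\ge m$ be the last index with $R_n\le2R_m$. For $m\le k\le n$ we have $r_k\le r_m\le R_k^{-c}$, and therefore
\[
r_k^{1-\theta}\le\|q^k\|\le(2R_m)^cD_{k-1}.
\]
Lemma~\ref{lem:length} gives
\[
R_m<R_{n+1}-R_m\le\sum_{k=m}^nD_k\le\sqrt{r_0/\rho}+\frac1{\rho\theta}.
\]
This is impossible for large $m$. Hence eventually $r_m>(2R_m)^{-c/\theta}\ge R_m^{-2c/\theta}$.
\end{proof}

\begin{theorem}[Finitely many critical curves]\label{thm:curves}
There is a semialgebraic set $\Sigma$ of dimension at most $d-1$, depending only on $J$, such that for $\omega\notin\Sigma$ the set
\[
\mathcal A(R)=\{(x,s)\in\Cr(\Phi_R):\|x-\omega\|>R\}
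\]
is finite for all large $R$.
\end{theorem}
\begin{proof}
Let $S=\{(x,t,p,R):(x,t,p)\in\Gamma(J),\ p\ne0,\ R\ge2\}$. By Lemma~\ref{lem:sard}, $\dim S\le d+1$. Define
\[
\pi(x,t,p,R)=\Big(x+p+R\frac{p}{\|p\|},\ R\Big).
\]
By Proposition~\ref{prop:sa}(iii), the set $S'$ of pairs $(\omega,R)$ with infinite fiber has dimension at most $d$. Let $\Sigma$ consist of those $\omega$ for which $(\omega,R)\in S'$ for infinitely many $R$. The same proposition, applied to the projection of $S'$, gives $\dim\Sigma\le d-1$.

Let $(x,s)\in\mathcal A(R)$ and $p=-\nabla C_R(x)$. Then $p\ne0$ and $x-\omega=-(R+\|p\|)p/\|p\|$. By Eq.~\eqref{eq:cr}, the map $(x,s)\mapsto(x,s-C_R(x),p,R)$ injects $\mathcal A(R)$ into $\pi^{-1}(\omega,R)$. For $\omega\notin\Sigma$, this fiber is finite for all but finitely many $R$.
\end{proof}

For $\omega\notin\Sigma$ and large $R$, Proposition~\ref{prop:sa}(ii) lists $\mathcal A(R)$ as finitely many semialgebraic \emph{branches} $R\mapsto(\gamma(R),v(R))$. They depend only on $J$ and $\omega$.

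\subsection{Tracking and convergence of observables}
We now prove Theorem~\ref{thm:main}(iii)--(iv). When $R_k\to\infty$, call a sequence \emph{negligible} if it is $O(R_k^{-e})$ for every $e$. Since $R_{k+1}/R_k\to1$, shifting the index by one does not affect this property. If $b_k\to\infty$, the increments $R_{k+1}-R_k$ are negligible.

The idea of the next proof is that the radius barely moves between two visits near the critical set. Descent therefore permits only downward transitions among the finitely many critical values.

\begin{theorem}[Tracking of one branch]\label{thm:track}
Let $\omega\notin\Sigma$, $R_k\to\infty$ and $b_k\to\infty$. There is a branch $(\gamma,v)$ for which
\[
\|x^k-\gamma(R_k)\|+|\phi_k-v(R_k)|+\|q^k\|
\]
is negligible. Moreover, $u_k\sim\kappa R_k^{-\nu}$ with $\kappa>0$ and $\nu>1$.
\end{theorem}
\begin{proof}
(i) We first show that for every positive integer $e$ there is $e'$ such that, for all large $R$,
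\begin{equation}
\Phi_R(x)\le\phi_0,\quad q\in\partial\Phi_R(x),\quad\|q\|\le R^{-e'}
\ \Longrightarrow\
\dist\bigl((x,\Phi_R(x)),\Cr(\Phi_R)\bigr)<R^{-e}.
\label{eq:near}
\end{equation}
For fixed $R$, take the infimum of $\|q\|$ over all $q\in\partial\Phi_R(x)$ for which $\Phi_R(x)\le\phi_0$ and the conclusion fails. The pairs $(x,\Phi_R(x))$ involved are bounded. If the infimum were zero, a sequence of them would converge to a point of $\Cr(\Phi_R)$, which is impossible. The infimum, truncated at $1$, is thus a positive semialgebraic function of $R$. Proposition~\ref{prop:sa}(i) gives Eq.~\eqref{eq:near}.

By Lemma~\ref{lem:sard} and Proposition~\ref{prop:sa}(ii), the elements of $\Val(\Phi_R)$ not exceeding $\phi_0+1$ are, for large $R$, semialgebraic functions $v_1(R)<\cdots<v_m(R)$. They are bounded below by $\inf J$. Hence, for large $R$,
\begin{equation}
|v_j'(R)|\le1,\qquad v_{j+1}(R)-v_j(R)\ge R^{-c}.
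\label{eq:sep}
\end{equation}

(ii) We next show that $\phi_k-\phi_{k+1}$ is negligible. Fix an integer $e\ge c+1$ and the corresponding $e'$. Call $k$ \emph{good} if $\|q^k\|\le R_k^{-e'}$. If $k$ is not good, Eqs.~\eqref{eq:descent} and \eqref{eq:subgrad} give $\phi_{k-1}-\phi_k\ge\rho R_k^{-2e'-2c}$. The radius increments are negligible, so every large index that is not good satisfies
\begin{equation}
R_k-R_{k-1}\le R_k^{-e}(\phi_{k-1}-\phi_k).
\label{eq:bad}
\end{equation}
The right side is summable and $R_k\to\infty$. Hence there are infinitely many good indices.

Let $k<k'$ be consecutive good indices with $k$ large. Sum Eq.~\eqref{eq:bad} over the indices strictly between them and add the negligible last increment. This gives
\begin{equation}
R_{k'}-R_k\le R_k^{-e}r_k+\tfrac12R_k^{-e}\le R_k^{-e}.
\label{eq:window}
\end{equation}
At each large good index, Eq.~\eqref{eq:near} supplies $j(k)$ with $|\phi_k-v_{j(k)}(R_k)|\le R_k^{-e}$. Equations~\eqref{eq:sep} and \eqref{eq:window} give $|\phi_{k'}-v_{j(k')}(R_k)|\le2R_k^{-e}$. Consequently,
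\[
0\le\phi_k-\phi_{k'}\le v_{j(k)}(R_k)-v_{j(k')}(R_k)+3R_k^{-e}.
\]
Since $3R_k^{-e}<R_k^{-c}$, this forces $j(k')\le j(k)$. Thus $j(k)$ is eventually constant along the good indices, and from then on $\phi_k-\phi_{k'}\le3R_k^{-e}$.

For $k\le l<k'$ we have $R_l\le R_k+1$, so $\phi_l-\phi_{l+1}=O(R_l^{-e})$. As $e$ can be arbitrarily large, $\phi_k-\phi_{k+1}$ is negligible. By Eqs.~\eqref{eq:descent} and \eqref{eq:subgrad}, so are $D_k$ and $q^k$.

(iii) Put $z_k=(x^k,\phi_k)$. By Eq.~\eqref{eq:near}, there are $(y_k,s_k)\in\Cr(\Phi_{R_k})$ at negligible distance from $z_k$. Theorem~\ref{thm:gap} gives $s_k>\ell$ for large $k$, while $s_k\to\ell$. Since $\Val(J)$ is finite, eventually $s_k\notin\Val(J)$. If $\|y_k-\omega\|\le R_k$, Eq.~\eqref{eq:cr} would give $s_k\in\Val(J)$. Hence $(y_k,s_k)\in\mathcal A(R_k)$, that is, $(y_k,s_k)=\zeta_k(R_k)$ for some branch $\zeta_k$.

For large $R$, distinct branches are at distance at least $R^{-c}$, and their derivatives have norm at most $R^c$. Therefore
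\[
\begin{aligned}
\|\zeta_k(R_k)-\zeta_{k+1}(R_k)\|\le{}&\|\zeta_k(R_k)-z_k\|+\|z_k-z_{k+1}\|\\
&+\|z_{k+1}-\zeta_{k+1}(R_{k+1})\|+R_{k+1}^c(R_{k+1}-R_k).
\end{aligned}
\]
Every term on the right is negligible. Thus $\zeta_k$ is eventually one branch $(\gamma,v)$.

(iv) The function $u_R(\gamma(R))$ is positive and semialgebraic, so it is asymptotic to $\kappa R^{-\nu}$ with $\kappa>0$. Since $u_R$ is $1$-Lipschitz, $u_k\sim\kappa R_k^{-\nu}$. The second inequality in Eq.~\eqref{eq:descent} now gives $\sum_kR_k^{-\nu}(R_{k+1}-R_k)<\infty$. On the other hand,
\[
\sum_k\frac{R_{k+1}-R_k}{R_k}\ge\sum_k\log\frac{R_{k+1}}{R_k}=\infty .
\]
Hence $\nu>1$.
\end{proof}

\begin{theorem}[Observables along unbounded runs]\label{thm:obs}
Let $\omega\notin\Sigma$ and $R_k\to\infty$. Let $\Psi$ be any observable under (G1), or the monitored observable under (G2). There are $\Psi^*$ and $\varepsilon>0$ such that, for large $k$,
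\begin{equation}
\|q^k\|<\frac{u_k}{R_k},\qquad\|\Psi(x^k)-\Psi^*\|+r_k+R_ku_k=O(R_k^{-\varepsilon}).
\label{eq:infinity}
\end{equation}
Under (G2), $b_k$ is eventually constant.
\end{theorem}
\begin{proof}
(i) Suppose that $b_k\to\infty$, as is the case under (G1). Theorem~\ref{thm:track} gives the first inequality and the bound on $R_ku_k$. Since $v$ is semialgebraic and $v(R_k)\to\ell$, we have $v(R)=\ell+O(R^{-\varepsilon})$, which bounds $r_k$.

Lower semicontinuity gives $J(\gamma(R))\le v(R)$, and $\ell<\phi_0$ by Theorem~\ref{thm:gap}. Thus $\gamma(R)\in K$ for large $R$, and Proposition~\ref{prop:sa}(i) gives $\Psi(\gamma(R))=\Psi^*+O(R^{-\varepsilon})$. Let $t(R)$ be the largest $t\le1$ such that
\[
x\in K,\quad\|x-\gamma(R)\|<t\quad\Longrightarrow\quad\|\Psi(x)-\Psi(\gamma(R))\|\le R^{-1}.
\]
It is positive by continuity and is semialgebraic, so $t(R)\ge R^{-c}$ for large $R$. Since $x^k-\gamma(R_k)$ is negligible, $\|\Psi(x^k)-\Psi(\gamma(R_k))\|\le R_k^{-1}$ for large $k$. This proves Eq.~\eqref{eq:infinity}, after decreasing $\varepsilon$ if necessary.

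(ii) Under (G2), suppose that infinitely many epochs do not pass. Then $b_k\to\infty$, so part (i) applies. The first test in Eq.~\eqref{eq:test} holds for large $k$, and the left side of the second is $O(R_{k_n}^{-\varepsilon})$. Since eventually $1/b\le\varepsilon/2$, all late epochs pass, a contradiction.

Hence $b_k$ is eventually a constant $b$, and all late epochs pass. The radii $R_{k_n}$ at least double with $n$, so Eq.~\eqref{eq:test} shows that $\Psi(x^{k_n})$ has a limit $\Psi^*$. For large $n$ and $k_n<k\le k_{n+1}$,
\[
\|\Psi(x^k)-\Psi^*\|+r_k+R_ku_k\le2\sum_{j\ge n}R_{k_j}^{-1/b}=O(R_{k_n}^{-1/b}).
\]
Since $R_k\le2R_{k_n}+\bar u$, Eq.~\eqref{eq:infinity} holds with $\varepsilon=1/b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)--(iv)]
Let $R_k\to\infty$. By Eq.~\eqref{eq:infinity}, eventually $u_k>0$, so $\|x^k-\omega\|=R_k+u_k\to\infty$. With $\tau_k=u_k/\|x^k-\omega\|$,
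\[
p^k=-\tau_k\Big(x^k-\omega-\frac{q^k}{\tau_k}\Big),\qquad
\frac{\|q^k\|}{\tau_k}<\frac{R_k+u_k}{R_k}.
\]
This is Eq.~\eqref{eq:tangent}. The statement about $\gamma$ is part of Theorem~\ref{thm:track}. Moreover, $\|p^k\|\le2u_k$ and $|J(x^k)-\ell|\le r_k+u_k^2/2$. Hence
\begin{equation}
|J(x^k)-\ell|+(1+\|x^k\|)\|p^k\|+\|\Psi(x^k)-\Psi^*\|=O(R_k^{-\varepsilon}).
\label{eq:Rrate}
\end{equation}
For bounded radii, the limits in (iv) follow from Theorem~\ref{thm:bounded}. Finally, under (G1), $\ell$ either lies in $\Val(J)$ or is the limit of $v$ along one of the finitely many branches.
\end{proof}

\subsection{Convergence rates}
The following theorem contains Theorem~\ref{thm:main}(v).

\begin{theorem}[Last-iterate rates]\label{thm:rates}
(i) Let the radii be bounded, and let $\theta\in(0,\frac12]$ be such that $J$ satisfies the KL inequality at $x^*$ with a constant multiple of $t^\theta$. Such a $\theta$ always exists. If $\theta<\frac12$, then
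\[
|J(x^k)-J(x^*)|=O\big(k^{-\frac1{1-2\theta}}\big),\qquad
\|x^k-x^*\|=O\big(k^{-\frac\theta{1-2\theta}}\big).
\]
If $\theta=\frac12$, both errors decay geometrically.

(ii) Under (G2) with $\omega\notin\Sigma$, Eq.~\eqref{eq:polyrate} holds.
\end{theorem}
\begin{proof}
(i) Existence of $\theta$ follows from Proposition~\ref{prop:kl}(ii). After enlarging $\Lambda$, the argument for Eq.~\eqref{eq:klbounded} gives $r_k^{1-\theta}\le\Lambda D_{k-1}$ for this $\theta$ and large $k$. Lemma~\ref{lem:length} gives the rate of $r_k$. Since $\rho D_{k-1}^2\le r_{k-1}$, Eqs.~\eqref{eq:bounded} and \eqref{eq:length} give
\[
|J(x^k)-\ell|\le r_k+\tfrac12u_k^2=O(r_{k-1}),\qquad
\|p^k\|=O(r_{k-1}^{1/2}),\qquad
\|x^k-x^*\|=O(r_{k-1}^\theta).
\]

(ii) Suppose first that the radii are bounded. The modulus of continuity of $\Psi$ at $x^*$ is semialgebraic and tends to zero, so it is bounded by a positive power near zero. Part (i) then gives Eq.~\eqref{eq:polyrate}.

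Now let $R_k\to\infty$. By Eq.~\eqref{eq:Rrate}, it suffices to bound $R_k$ below by a positive power of $k$. Choose $s_0>0$ with $\Val(J)\cap(\ell,\ell+s_0]=\varnothing$. With $c$ from Theorem~\ref{thm:gap}, put
\[
\lambda(R)=\min\bigl\{1,\ \inf\{\|p\|+u_R(x):p\in\partial J(x),\ R^{-c}\le\Phi_R(x)-\ell\le s_0\}\bigr\}.
\]
If $\lambda(R)=0$, boundedness of the sublevel sets of $\Phi_R$ would produce an element of $\Val(J)$ in $(\ell,\ell+s_0]$. Thus $\lambda$ is positive and semialgebraic. Let $b$ be the final value of $b_k$. For large $k$, Theorem~\ref{thm:gap} and Eq.~\eqref{eq:subgrad} give
\[
\lambda(R_k)\le\|q^k\|+2u_k\le(R_k^c+2R_k^b)D_{k-1}.
\]
Hence $D_{k-1}\ge R_k^{-c'}$ for some $c'>0$, and $\sum_kR_k^{-2c'}<\infty$. Since $R_k$ is nondecreasing, $kR_k^{-2c'}$ is bounded. We may take $\beta=\varepsilon/(2c')$.
\end{proof}

\subsection{Necessity of the control and of a generic center}
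Theorem~\ref{thm:main}(iv) becomes false if the control is removed or if every center is allowed.

\begin{example}\label{ex:oscillation}
Let $J(x)=1/(1+\|x\|^2)$ on $\R^2$, with two scalar blocks, $x^0=(1,1)$, $R_0=2$ and $\omega=0$. Then $\nabla\Phi_R(x)=-gx$, where
\[
g=\frac{2}{(1+\|x\|^2)^2}-\Big[1-\frac R{\|x\|}\Big]_+ .
\]
For uncontrolled PALM, omit the last term. The argument below covers both cases.

The gradient is $3$-Lipschitz, so all coefficients $c_i^k\in\{6,48\}$ are admissible with $\delta=1$. A block update multiplies $x_i$ by $1+g/c_i^k$. The quantity $g$ is nondecreasing in $R$, and it is decreasing and $3$-Lipschitz as a function of $\log\|x\|$. If $g>0$, a block update raises $\log\|x\|$ by at most $g/6$, so it reduces $g$ by at most one half. Thus $0<g\le2$ throughout. If $g_k$ is the value at the start of sweep $k$, the second block uses a value in $[g_k/2,g_k]$.

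The norms $\|x^k\|$ increase, and they are unbounded. In the controlled case this follows from Theorem~\ref{thm:bounded}, because bounded iterates give bounded radii and the only critical point is $0$. In the uncontrolled case, bounded norms would bound $g$ away from zero and force geometric growth. Hence $\sum_kg_k=\infty$.

Since $\frac34t\le\log(1+t)\le t$ on $[0,\frac13]$, the choice $(c_1^k,c_2^k)=(6,48)$ raises $\log(x_1/x_2)$ by at least $g_k/24$, and the choice $(48,6)$ lowers it by at least $g_k/24$. Switching whenever this logarithm rises above $1$ or falls below $-1$ makes it oscillate forever. The observable $x/(1+\|x\|)$ then has no limit along the iterates.
\end{example}

\section{Results for matrix and tensor factorization}
We apply Theorem~\ref{thm:main} to the model
\begin{equation}
J(x)=f(x)+\frac\alpha2\operatorname{tr}(A_N^\top LA_N)+\delta_E(x),\qquad
f(x)=\tfrac12\|\mathcal X-Z(x)\|^2,
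\label{eq:model}
\end{equation}
where $N\ge2$, $\alpha\ge0$ and $L$ is symmetric positive semidefinite. The reconstruction is either the CP tensor $Z=\sum_{j=1}^ma_{1j}\otimes\cdots\otimes a_{Nj}$, with $a_{ij}$ the $j$th column of $A_i$, or the Tucker tensor $Z=\mathcal G\times_1A_1\cdots\times_NA_N$, whose core is an additional block.

In the \emph{real} models, $E=\R^d$. In the \emph{nonnegative} models of \cite{Yang}, $E$ imposes nonnegativity and an arbitrary $\ell_0$ budget on each block. The coupling is quadratic in each block, so Lemma~\ref{lem:steps} gives explicit coefficients, and each update is a gradient step followed by one projection. Throughout this section, $\omega\notin\Sigma$.

\subsection{Reconstructions with diverging components}
On $K$ we have $\|Z\|\le\|\mathcal X\|+\sqrt{2\phi_0}$, so $Z$ is an observable. A superscript $(i)$ denotes the mode-$i$ unfolding.

\begin{corollary}[Convergence of the reconstruction]\label{cor:cp}
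Use (G1), or (G2) with $\Psi=Z$. For every model in Eq.~\eqref{eq:model} and every feasible starting point, $Z(x^k)$ converges to a tensor $Z_*$, at a polynomial rate under (G2). For real CP decomposition with $\alpha=0$, the limit has border rank at most $m$ and satisfies
\begin{equation}
(Z_*-\mathcal X)^{(i)}\bigl(Z_*^{(i)}\bigr)^\top=0\qquad(i=1,\ldots,N).
\label{eq:normal}
\end{equation}
In this case, under (G1), there is $\varepsilon_0>0$, depending only on $J$ and $\omega$, such that $Z_*$ is a best approximation of border rank at most $m$ whenever $\phi_0<\inf J+\varepsilon_0$.
\end{corollary}
\begin{proof}
Convergence and its rate follow from Theorem~\ref{thm:main}(iv)--(v). For real CP decomposition,
$\nabla_iJ(x)A_i^\top=(Z-\mathcal X)^{(i)}(Z^{(i)})^\top$. Along the iterates, its norm is at most $\|p^k\|\|x^k\|\to0$, which proves Eq.~\eqref{eq:normal}. Choose $\varepsilon_0$ so that $(\inf J,\inf J+\varepsilon_0)$ misses the finite set in Theorem~\ref{thm:main}(iv). Then $\frac12\|\mathcal X-Z_*\|^2=\ell=\inf J$.
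\end{proof}

The next result shows that alternative (iii) of Theorem~\ref{thm:main} cannot be eliminated. It also shows that this model lies outside the full-criticality theorem of \cite{Yang}.

\begin{proposition}[Nonexistence of a fixed orthogonal control]\label{prop:nocontrol}
Consider real CP decomposition with $\alpha=0$, $m=2$ and
$\mathcal X=e_1\otimes e_1\otimes e_2+e_1\otimes e_2\otimes e_1+e_2\otimes e_1\otimes e_1$.
For all $x^0$ in a nonempty open set, $J$ has no critical point with value at most $J(x^0)$. For these $x^0$, there is no control $C$, with locally Lipschitz gradient on an open domain containing $x^0$, such that $\{J+C\le(J+C)(x^0)\}$ is a compact subset of that domain on which $\langle\nabla J,\nabla C\rangle=0$.
\end{proposition}
\begin{proof}
This tensor has rank three and is a limit of tensors of rank two \cite{dSL}. Hence $\inf J=0$ is not attained. By Lemma~\ref{lem:sard}, $J$ has a least critical value $s_*>0$. Take $x^0$ with $J(x^0)<s_*$.

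If such a control existed, the solution of $\dot x=-\nabla(J+C)(x)$ starting at $x^0$ would remain in the compact set for all time and satisfy $\frac d{dt}J(x)=-\|\nabla J(x)\|^2$. It would have a cluster point with $\nabla J=0$ and $J\le J(x^0)$, a contradiction.
\end{proof}

\subsection{Ordinary models}
For the ordinary models of \cite{Yang}, the radial control replaces the model-specific balancing controls and gives the last-iterate rates of Theorem~\ref{thm:rates}(i).

\begin{corollary}[Finite length and full criticality]
Let $\alpha=0$. For the nonnegative CP and Tucker models, and for the real Tucker model, every run has bounded radii. It therefore converges with finite length to a full critical point $x^*$, and $|J(x^k)-J(x^*)|=o(1/k)$.
\end{corollary}
\begin{proof}
Suppose that the radii are unbounded, and let $y$ be a cluster point of $x^k/\|x^k\|$. The set $E$ is a closed cone, and $Z$ is homogeneous and bounded on $K$. Hence $y\in E$ and $Z(y)=0$.

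Let $\xi$ be a linear map such that $e^{t\xi}$ preserves $E$ and $Z$ for all real $t$. Since $p^k$ is a Fr\'echet subgradient, $\langle p^k,\xi x^k\rangle=0$. Equation~\eqref{eq:tangent} then gives $\langle y,\xi y\rangle=0$. In each model, these identities force $y=0$, contradicting $\|y\|=1$.

For nonnegative CP, opposite scalings of two columns give $\|a_{ij}\|=\|a_{Nj}\|$ at $y$. Every rank-one term vanishes by nonnegativity, so $y=0$.

For nonnegative Tucker, each factor column has the same norm as its core slice. A positive core entry would thus give $Z(y)\ne0$. So the core vanishes, and then so do the factors.

For real Tucker, the changes of basis $(A_i,\mathcal G)\mapsto(A_ie^{tB},\mathcal G\times_ie^{-tB})$ give $A_i^\top A_i=\mathcal G^{(i)}(\mathcal G^{(i)})^\top$. Hence $A_i$ is injective on the range of $\mathcal G^{(i)}$. The core lies in the tensor product of these ranges, so $Z(y)=0$ gives $\mathcal G=0$ and then $A_i=0$.
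\end{proof}

\subsection{Graph-regularized models}
Consider nonnegative CP decomposition with $\alpha>0$, which includes graph-regularized sparse NMF at $N=2$. Put $\sigma_j=\prod_i\|a_{ij}\|$. Let $\bal(x)$ have columns $\sigma_j^{1/N}a_{ij}/\|a_{ij}\|$ when $\sigma_j>0$, and zero columns when $\sigma_j=0$. This map is continuous and semialgebraic, maps $E$ into $E$ and preserves $Z$. Nonnegativity gives $\sigma_j\le\|Z\|$, so it is an observable. Let $P$ be the orthogonal projector onto the range of $L$.

\begin{theorem}[Convergence of the rebalanced factors]\label{thm:graph}
Use (G1), or (G2) with $\Psi=\bal$. Then $\dist(0,\partial J(x^k))\to0$ and $\bal(x^k)\to\bar x$, where
\[
0\in\partial(f+\delta_E)(\bar x),\qquad f(\bar x)=\ell .
\]
If $\phi_0<\frac12\|\mathcal X\times_NP\|^2$, the last factor of $\bar x$ satisfies $L\bar A_N\ne0$.
\end{theorem}
\begin{proof}
(i) Both limits follow from Theorem~\ref{thm:main}(iv). For $i<N$, let $\xi$ generate the scaling $(a_{ij},a_{Nj})\mapsto(e^ta_{ij},e^{-t}a_{Nj})$. As in \cite{Yang}, differentiation along this feasible curve gives
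\[
\langle p^k,\xi x^k\rangle=-\alpha(a_{Nj}^k)^\top La_{Nj}^k .
\]
Since $\|p^k\|\|x^k\|\to0$, the graph term tends to zero. Thus $LA_N^k\to0$ and $f(\bar x)=\ell$.

We claim that $A_N^k$ is bounded. This is clear for bounded radii. Otherwise, Eq.~\eqref{eq:tangent} and the displayed identity give a constant $\kappa$ with
\[
\|a_{ij}^k\|^2-\|a_{Nj}^k\|^2\ge-\kappa\bigl(\|a_{ij}^k\|+\|a_{Nj}^k\|\bigr).
\]
Hence $\|a_{ij}^k\|\ge\|a_{Nj}^k\|-\kappa$ for all $i$, and $[\|a_{Nj}^k\|-\kappa]_+^N\le\sigma_j^k$ is bounded.

(ii) We use the normal-cone formula of \cite[Section 4.8]{Yang}. For a support $T$ allowed by the budgets, let $\mathcal N_T$ consist of the vectors that vanish on $T$ and are nonpositive at every entry that can be added to $T$ within the budgets. Then $\widehat\partial\delta_E(x)=\mathcal N_{\supp x}$, and $\mathcal N_T\subset\partial\delta_E(x)$ whenever $\supp x\subset T$.

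Pass to a subsequence with constant support $T$. Then $\supp\bar x\subset T$ and $n^k=p^k-\nabla H(x^k)\in\mathcal N_T$. If component $j$ of $\bar x$ is nonzero, put $t_{ij}^k=\|a_{ij}^k\|/(\sigma_j^k)^{1/N}$. Since $\prod_it_{ij}^k=1$, the gradients with respect to column $a_{ij}$ satisfy
\[
t_{ij}^k\nabla_{ij}f(x^k)=\nabla_{ij}f(\bal(x^k)).
\]
Also $t_{ij}^kp_{ij}^k\to0$ by Theorem~\ref{thm:main}(iv), and $t_{Nj}^kLa_{Nj}^k\to0$ by part (i). Therefore $t_{ij}^kn_{ij}^k\to-\nabla_{ij}f(\bar x)$. If component $j$ of $\bar x$ is zero, all its columns vanish and $\nabla_{ij}f(\bar x)=0$, so the same limit holds with $t_{ij}^k=0$.

The cone $\mathcal N_T$ is closed and is stable under multiplication of coordinates by nonnegative numbers. Hence $-\nabla f(\bar x)\in\mathcal N_T\subset\partial\delta_E(\bar x)$.

(iii) If $L\bar A_N=0$, then $Z(\bar x)\times_NP=0$. This gives $\phi_0\ge f(\bar x)\ge\frac12\|\mathcal X\times_NP\|^2$.
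\end{proof}

Theorem~\ref{thm:graph} agrees with the degeneracy theorem of \cite{Yang}. The graph penalty of the original objective vanishes through rescaling, and the rebalanced limit is critical for the reconstruction loss. If a fixed positive graph action is wanted, one can keep the graph control of \cite{Yang}, as in Remark~\ref{rem:yang}.

\section{Conclusion}
A single radial control with a moving radius removes the compactness and orthogonality conditions from controlled block proximal linearization for semialgebraic problems. For almost every center, the full original residual tends to zero and all observables converge under (G1). Bounded runs reach a full critical point with last-iterate objective error $o(1/k)$. Rule (G2) gives polynomial rates for a prescribed observable, also along unbounded runs.

The analysis uses semialgebraicity rather than only the KL property, and its exponents and constants are not explicit. The results are asymptotic, and we make no claim about practical speed. Quantifying the exponent $\beta$ for specific tensor models remains open.

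\end{document}
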